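\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage{tikz}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\M}{\textup{\textbf{(M)}}}
\newcommand{\Mp}[1]{\textup{\textbf{(M$_{#1}$)}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Braess Paradox with Multiple Populations and Monotone Costs:\\
  Immune Networks and Sharp Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent Several populations share an acyclic road network. On each
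  road, the travel times are non-decreasing in the load of every
  population and have a positive definite Jacobian, so that
  equilibrium times are unique. When all populations may use all paths
  between the same two points, we determine the networks where new
  roads can slow down everybody. With two populations, the only
  exceptions are the chains of parallel paths. With three or more,
  fewer exceptions remain. Next, we take two populations and
  polynomial costs of degree at most $p$, with non-negative
  coefficients and a positive definite Jacobian at all loads. We find
  the sharp bound, $3.350\ldots$ for $p=1$, on the factor by which
  roads opened to one population can slow down both. It is approached
  with a single road on every two-terminal network that is not a
  chain. For two populations, affine costs and arbitrary new roads, we
  also find the exact trade-off between the two factors.
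\end{abstract}

\section{Introduction}
\label{sec:intro}

Trucks and cars drive on the same roads, but they neither suffer nor
cause congestion in the same way. Colombo, Giuzzi and
Marcellini~\cite{CGM} model this by giving each \emph{population}, on
each road, a travel time that depends on the loads of all populations
separately. They prove that Nash equilibria exist, and they derive
uniqueness from a positive definiteness condition imposed road by
road. They then show that Braess paradox~\cite{Braess} may strike two
populations at once: on the Wheatstone network, a new road multiplies
the travel times of trucks and cars by $16/13$ and $14/11$. They also
consider a road that is opened to one population only.

We ask how far these examples can be pushed, while keeping the
Jacobian of each road's costs positive definite and non-negative.

The first question is \emph{where} the paradox can occur. Let all
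populations have the same origin and destination in an acyclic
network, and let all paths be available. For one population, the immune
networks are the series-parallel ones~\cite{CDH,Milchtaich}. Below, we
prove that for two populations the immune networks are exactly the
\emph{chains}, that is, bundles of parallel paths placed in series.
With a third population the answer changes again: a chain remains
immune only if at most one of its bundles has more than two paths.
Further populations cause no further change. Here, immune means that
new roads never slow down all populations. Affine costs suffice to
produce the paradox on every other network.

The second question is \emph{how severe} the paradox can be. Take two
populations and polynomial costs of degree at most $p$, with
non-negative coefficients and a positive definite Jacobian on the whole
quadrant. If only one population receives new routes, then the smaller
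of the two slowdown factors is at most the solution $\rho_p>p+1$ of
\[
  \rho=\frac{(p+1)^{p+1}}{p^p}\Bigl(1-\frac1\rho\Bigr)^{p/2}.
\]
This constant is approached, by opening a single road, on \emph{every}
two-terminal acyclic network that is not a chain. The worst case on
such a network is thus $\rho_p$, whatever its size. For comparison,
with one population a single road at most doubles the travel
time~\cite{LRTW}, and any number of roads multiply it by at most $4/3$
for affine costs~\cite{RT} and by $O(p/\log p)$ in degree
$p$~\cite{Roughgarden}. Finally, for two populations with affine costs
and new routes for both, we find the curve that bounds the two factors
jointly.

Immunity is well understood when all users have the same cost function
of the total load, see~\cite{AMMO,CDH,FGHPZ} and the recent
characterization by Chen, Wang and Yu~\cite{CWY}.
Milchtaich~\cite{Milchtaich} also allows user-specific functions of
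the total load. His results then exclude the paradox on the network of
\S~\ref{subsec:four}, where below both travel times triple. For
asymmetric monotone costs, Dafermos and Nagurney~\cite{DN} test for the
paradox in a given instance. Chains also appear, together with their
forbidden subnetworks, in the work of Macko, Larson and
Steskal~\cite{MLS} on flows over time.

Bounds on the \emph{total} cost under asymmetric monotone costs are
in~\cite{CSS,Perakis}. The value $4$, which our curve takes on the
diagonal, is the price of anarchy of affine routing with
priorities~\cite{FOV}. In our examples two populations trade two
roads. This mechanism is used in~\cite{LCP}, with non-monotone costs,
to bound the price of anarchy from below.

Section~\ref{sec:results} contains the setting and the statements, and
Section~\ref{sec:cases} two numerical examples. Proofs are collected
in Section~\ref{sec:proofs}, except for that of the trade-off curve,
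which occupies the Appendix.

\section{Formal Framework and Main Results}
\label{sec:results}

The roads $r_1,\ldots,r_N$ are the arcs of an acyclic directed graph,
parallel arcs being allowed. Its vertices are the junctions. There are
$k$ populations, each of mass $1$. Each has an origin, a different
destination, and a non-empty set of \emph{routes}, which are paths from
the former to the latter. A \emph{state} distributes every population
among its routes. It induces on $r_h$ the load
$\eta_h=(\eta_h^1,\ldots,\eta_h^k)\in[0,1]^k$, and population $i$ pays
$\tau_h^i(\eta_h)$ on that road. Costs add up along routes. A state is
a \emph{Nash equilibrium} if each population $i$ uses only its cheapest
routes, whose cost we call $T^i$. For $k=2$ we follow~\cite{CGM} and
mark the two populations with a hat and a check.

We use one of the following assumptions on the maps
$\tau_h=(\tau_h^1,\ldots,\tau_h^k)$. Throughout, $p\geq1$ is an
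integer, and positive definite matrices need not be symmetric.
\begin{description}
\item[\M] Each $\tau_h$ is in $\mathbf{C}^1([0,1]^k;\R_+^k)$. At every
  point, its Jacobian has non-negative entries and is positive
  definite.
\item[\Mp{p}] Each $\tau_h^i$ is a polynomial of degree at most $p$
  with non-negative coefficients. The Jacobian of $\tau_h$ is positive
  definite at every point of $\R_+^k$.
\end{description}
Clearly, \Mp{p} implies \M. For $k=2$, positive definiteness reads
\begin{equation}
  \label{eq:H0}
  \hat Q>0,\quad \check Q>0,\quad 4\,\hat Q\,\check Q>(\hat P+\check P)^2,
  \qquad\text{where}\quad
  D\tau_h=\begin{bmatrix}\hat Q&\hat P\\ \check P&\check Q\end{bmatrix}.
\end{equation}
Condition (H0) of~\cite[Theorem~A.2]{CGM} imposes~\eqref{eq:H0} on
averages of these derivatives along segments. For affine costs it
coincides with~\eqref{eq:H0}. For our examples of degree $p\geq2$, only
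the pointwise condition~\eqref{eq:H0} is asserted.

Equilibria exist under \M, see~\cite{Smith}
or~\cite[Theorem~2.7]{CGM}. If $\eta_h$ are the loads of an equilibrium
and $\zeta_h$ those of any state, then
\begin{equation}
  \label{eq:VI}
  \sum_h\tau_h^i(\eta_h)\,\zeta_h^i\;\geq\;T^i\;=\;
  \sum_h\tau_h^i(\eta_h)\,\eta_h^i
  \qquad\text{for all } i.
\end{equation}
Moreover, integrating the Jacobian along a segment gives
\begin{equation}
  \label{eq:mon}
  \bigl(\tau_h(\zeta)-\tau_h(\eta)\bigr)\cdot(\zeta-\eta)>0
  \qquad\text{for }\zeta\neq\eta.
\end{equation}
By~\eqref{eq:VI} and~\eqref{eq:mon}, all equilibria have the same loads
and the same times $T^i$, as in~\cite{Smith}. The equilibrium itself is
unique under condition $(\Gamma)$ of~\cite{CGM}, which asks that each
route have a road lying on no other route of the same population.

An \emph{extension} enlarges the sets of routes and leaves the costs
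unchanged. Its \emph{Braess ratios} are
\[
  R^i=T^i_\new\,/\,T^i_\old,\qquad i=1,\ldots,k.
\]
They are well defined, since under \M\ a population pays a positive
cost on each road it uses.

\begin{definition}
  \label{def:chain}
  In a \emph{common network}, all populations have the same origin
  $\cO$ and destination $\cD$, every path from $\cO$ to $\cD$ is a
  route, and every road lies on a route. If some route avoids a set
  $S$ of roads, \emph{opening} $S$ is the extension from the routes
  avoiding $S$ to all routes.

  A \emph{bundle} consists of one or more paths, its \emph{lanes},
  which have the same end points and are otherwise disjoint. It is
  \emph{wide} if it has at least three lanes. A \emph{chain} is a
  common network made of bundles placed in series.
\end{definition}

The three cases of our first result cover all common networks.

\begin{theorem}
  \label{thm:networks}
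  Let $k\geq2$ populations share a common network $G$.
  \begin{enumerate}[label=\textup{\textbf{(\arabic*)}}]
  \item\label{it:1} Let $G$ be a chain, and let either $k=2$ or $G$
    have no wide bundle. Under \M, every opening gives $R^i\leq1$ for
    all $i$.
  \item\label{it:2} Let $k\geq3$ and let $G$ be a chain with exactly
    one wide bundle. Under \M, every opening gives $R^i\leq1$ for at
    least one $i$. For every $p$, there are costs satisfying \Mp{p}
    and a road whose opening gives $R^i>p$ for $k-1$ populations.
  \item\label{it:3} Let $G$ not be a chain, or let $k\geq3$ and $G$ be
    a chain with at least two wide bundles. For every $p$, there are
    costs satisfying \Mp{p} and an opening of at most two roads that
    gives $R^i>(2p+1)/3$ for all $i$.
  \end{enumerate}
\end{theorem}

\noindent The linear growth in $p$ in~\ref{it:3} is optimal, see
Remark~\ref{rem:beta}.

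We now pass to roads that serve one population only, as
in~\cite[\S~3.3.2]{CGM}. Set $\beta_p=(p+1)^{p+1}/p^p$. The map
$r\mapsto\beta_p^2\,(r-1)^p/r^{p+1}$ is strictly decreasing for
$r\geq p+1$, and at $r=p+1$ it equals $\beta_p>p+1$. Hence there is a
unique $\rho_p$ such that
\begin{equation}
  \label{eq:rho}
  \rho_p^{\,p+2}=\beta_p^2\,(\rho_p-1)^p,\qquad p+1<\rho_p<\beta_p.
\end{equation}
For instance, $\rho_1\approx3.35$, $\rho_2\approx5.53$ and
$\rho_4\approx9.86$.

\begin{theorem}
  \label{thm:rho}
  Let $k=2$ and $p\geq1$.
  \begin{enumerate}[label=\textup{\textbf{(\alph*)}}]
  \item\label{it:a} Every common network that is not a chain has a
    road $e$ with the following property. For each $\rho<\rho_p$ there
    are costs satisfying \Mp{p} such that opening $e$, to both
    populations or to the hat population alone, gives
    $\min\{\hat R,\check R\}>\rho$.
  \item\label{it:b} Under \Mp{p}, for arbitrary origins, destinations
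    and routes, every extension that leaves the routes of the check
    population unchanged gives $\min\{\hat R,\check R\}\leq\rho_p$.
  \end{enumerate}
\end{theorem}

The costs of two populations need not be comparable, so it is natural
to look at the pair $(\hat R,\check R)$. For affine costs, its exact
bound is given by the continuous decreasing function
\[
  \psi(r)=\frac{16}{r}\quad\text{for }0<r\leq8,
  \qquad\qquad
  \psi(r)=\frac{4\,(r-4)}{3r-16}\quad\text{for }r\geq8.
\]

\begin{theorem}
  \label{thm:curve}
  Let $k=2$. Under \Mp{1}, for arbitrary origins, destinations and
  routes, every extension satisfies
  \begin{equation}
    \label{eq:curve}
    \min\{\hat R,\check R\}\leq\psi\bigl(\max\{\hat R,\check R\}\bigr).
  \end{equation}
  Conversely, for every $r\geq4$, the pair $(\psi(r),r)$ is a limit of
  pairs $(\hat R,\check R)$ produced by openings in common networks
  with costs satisfying \Mp{1}.
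\end{theorem}

\noindent In particular, one ratio can be arbitrarily large while the
other stays above $4/3$, the worst value for a single population.

\section{Specific Cases}
\label{sec:cases}

The two examples below display the mechanisms used in the proofs.

\subsection{Both Travel Times Triple on Four Roads}
\label{subsec:four}

Consider the following series-parallel network, with routes
$\gamma_1=r_1$, $\gamma_2=(r_2,r_3)$ and $\gamma_3=(r_2,r_4)$.
\[
  \begin{tikzpicture}[baseline,>=stealth,thick]
    \node (O) at (0,0) {$\cO$};
    \node[circle,fill,inner sep=1.3pt] (J) at (2,0) {};
    \node (D) at (4.4,0) {$\cD$};
    \draw[->] (O) to[bend left=55] node[above] {$r_1$} (D);
    \draw[->] (O) -- node[below] {$r_2$} (J);
    \draw[->] (J) -- node[above] {$r_3$} (D);
    \draw[->,dashed] (J) to[bend right=50] node[below] {$r_4$} (D);
  \end{tikzpicture}
  \qquad
  \begin{array}{l@{\qquad}l}
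    \hat\tau_1=20\,\hat\eta+61\,\check\eta & \check\tau_1=25+47\,\check\eta\\
    \hat\tau_2=59\,\hat\eta & \check\tau_2=73\,\hat\eta+23\,\check\eta\\
    \hat\tau_3=30+\hat\eta & \check\tau_3=\check\eta\\
    \hat\tau_4=\hat\eta & \check\tau_4=\check\eta
  \end{array}
\]
Condition $(\Gamma)$ holds, and so does~\eqref{eq:H0} on every road,
since $61^2<4\cdot20\cdot47$ and $73^2<4\cdot59\cdot23$. The
equilibrium is therefore unique, with or without $r_4$.

While $r_4$ is closed, the hat population takes $\gamma_1$ and the
check population takes $\gamma_2$. The costs of
$(\gamma_1,\gamma_2)$ are then $(20,30)$ for the former and $(25,24)$
for the latter. Once $r_4$ is open, the hat population takes $\gamma_3$
and the check population takes $\gamma_1$. The costs of
$(\gamma_1,\gamma_2,\gamma_3)$ become $(61,89,60)$ and $(72,73,73)$.
The populations have traded $r_1$ and $r_2$, and their travel times
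have risen from $(20,24)$ to $(60,72)$.

Only the hat population uses the new road, and it is slowed down too.
This is the effect sought in~\cite[\S~3.3.2]{CGM}. There, the state
listed for the smaller network is not an equilibrium: with the costs
given, the equilibrium times pass from $(4,35/13)$ to $(4,3)$.

\subsection{Three Populations on Parallel Roads}
\label{subsec:three}

A third population can take over the role of the delay on $r_3$ above.
Consider three parallel roads with the costs
\begin{align*}
  \tau_1&=(9\eta^1+19\eta^2,\;\;11+11\eta^2,\;\;30+\eta^3),\\
  \tau_2&=(18\eta^1+10\eta^3,\;\;23\eta^1+10\eta^2,\;\;2+6\eta^3),\\
  \tau_3&=(30+\eta^1,\;\;30+\eta^2,\;\;\eta^3),
\end{align*}
where superscripts denote populations. They satisfy \Mp{1}, since
$19^2<4\cdot9\cdot11$ and $23^2/40+10^2/24<18$.

While $r_3$ is closed, the three populations take $r_1,r_2,r_2$ and pay
$(9,10,8)$. Once it is open, they take $r_2,r_1,r_3$ and pay
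$(18,22,1)$. Now place in series a second copy of this bundle, with
populations $1$ and $3$ interchanged. Opening the two new roads raises
the travel times from $(17,20,17)$ to $(19,44,19)$. By
Theorem~\ref{thm:networks}, on the same network with two populations
and costs satisfying \M, nobody is ever slowed down.

\section{Proofs and Further Remarks}
\label{sec:proofs}

Inequalities between vectors are meant componentwise. Old equilibrium
loads are called $\eta_h$ and new ones $\xi_h$. We write
$\mathcal{P}_p$ for the class of costs defined as in \Mp{p}, but with a
positive \emph{semi}definite Jacobian. It is closed under sums and
contains the non-negative constants. To \emph{bar} a road to a
population is to add, to that population's cost on the road, a constant
larger than all other travel times in the construction at hand. In all
constructions, the costs that are not specified are zero.

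The next lemma provides the two roads that the populations trade.

\begin{lemma}
  \label{lem:Lambda}
  Let $k=2$. For all $Y,Z>0$ there are
  $\Lambda_{Y,Z},\Lambda^*_{Y,Z}\in\mathcal{P}_p$ such that
  \begin{align*}
    \Lambda_{Y,Z}(1,0)&=\Bigl(\frac{Y^{p+1}}{\beta_p Z^p},\,0\Bigr),
    &\Lambda_{Y,Z}(0,1)&=(Y,Z),\\
    \Lambda^*_{Y,Z}(0,1)&=\Bigl(0,\,\frac{Z^{p+1}}{\beta_p Y^p}\Bigr),
    &\Lambda^*_{Y,Z}(1,0)&=(Y,Z).
  \end{align*}
\end{lemma}

\begin{proof}
  Choose $a,c>0$ with $p\,c^{p+1}=Z$ and $(p+1)\,a\,c^p=Y$, so that
  $a^{p+1}=Y^{p+1}/(\beta_pZ^p)$. With $\sigma=a\hat\eta+c\check\eta$,
  the map
  \[
    \Lambda_{Y,Z}(\eta)=\sigma^p\,(a,0)+p\,c\,\check\eta\,\sigma^{p-1}\,(a,c)
  \]
  has non-negative coefficients and takes the required values. For
  $d\in\R^2$,
  \[
    d\cdot D\Lambda_{Y,Z}(\eta)\,d=
    \bigl(p\,\sigma^{p-1}+p(p-1)\,c\,\check\eta\,\sigma^{p-2}\bigr)\,
    (a\hat d+c\check d)^2\geq0,
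  \]
  the second summand being absent if $p=1$. To obtain
  $\Lambda^*_{Y,Z}$, interchange the two populations in
  $\Lambda_{Z,Y}$.
\end{proof}

A \emph{strict example} is an extension with costs in $\mathcal{P}_p$,
together with an old and a new equilibrium of the following kind. In
both, each population uses a single route, strictly cheaper than its
other available routes, and the old times are positive.

\begin{lemma}
  \label{lem:strict}
  The ratios of a strict example are limits of Braess ratios of the
  same extension with costs satisfying \Mp{p}. Moreover, any population
  of a strict example can be replaced by $n$ populations with the same
  routes and the same ratio, the example remaining strict.
\end{lemma}

\begin{proof}
  The costs $\tau_h(\eta)+\varepsilon\eta$ satisfy \Mp{p}. For small
  $\varepsilon>0$ the two states are still equilibria, and their times
  converge as $\varepsilon\to0$.

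  Let $L\colon\R^{k+n-1}\to\R^k$ average the loads of the $n$ copies
  and leave the other loads unchanged. The costs
  $L^\intercal\tau_h(L\eta)$ are in $\mathcal{P}_p$. If all copies take
  the route of the original population, each sees the original costs
  divided by $n$, and nothing changes for the other populations.
\end{proof}

From now on in this section, we write $\rho=\rho_p$ and
\[
  s=1+\frac1p,\qquad b=\Bigl(\frac{\rho}{p+1}\Bigr)^{1/p},\qquad t=\frac sb.
\]

\begin{lemma}
  \label{lem:constants}
  The following relations hold:
  \begin{gather}
    \label{eq:identities}
    t^p=\frac{\beta_p}{\rho},\qquad t^2=\frac{\rho}{\rho-1},\qquad
    t\,b^{p+1}=\rho\,(s-1),\qquad b^{p+1}-t=\rho\,(b-t),\\
    \label{eq:bounds}
    1<t<b<s,\qquad t\,s\leq b^{p+1},\qquad (t-1)\,s^p\leq s-1.
  \end{gather}
\end{lemma}

\begin{proof}
  The first identity follows from $\beta_p=(p+1)s^p$, and
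  then~\eqref{eq:rho} gives the second. The other two follow from
  $tb^{p+1}=sb^p=\rho/p$ and from
  $t(\rho-1)=\rho/t=\rho b/s=\rho b-b^{p+1}$.

  Since $\rho>p+1$, we have $1<t^2<s=tb$, whence $1<t<b<s$. The second
  bound is equivalent to $t^2\leq b^p$, which is now clear for
  $p\geq2$. For $p=1$ it reads $\rho/(\rho-1)\leq\rho/2$, and
  $\rho_1>3$. Finally, $b^2>s$ and $s^p<4$ give
  $\rho-1>p\,b^p>p\,s^{p/2}>p\,s^p/2$. Therefore
  \[
    t-1<\frac{t^2-1}{2}=\frac1{2(\rho-1)}<\frac1{p\,s^p}=\frac{s-1}{s^p}.
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}\,\ref{it:a}]
  We first locate the pattern of \S~\ref{subsec:four} in the network.

  \step{Claim 1:} There are routes $A,B,C$ and roads $e_1,e_2,e$ with
  the following properties. Among these three routes, $e_1$ lies only
  on $A$, $e_2$ lies exactly on $B$ and $C$, and $e$ lies only on $C$.
  The only routes contained in $A\cup B$ are $A$ and $B$, and the only
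  ones contained in $A\cup C$ are $A$ and $C$.

  By acyclicity, the junctions that lie on all routes are always met in
  the same order. If every other junction had just one entering and one
  exiting road, the network would be a chain. Hence some junction $w$
  is missed by a route $A$ and has two exiting or two entering roads.
  Reversing all roads does not affect the claim, so we assume the
  former.

  Take a path from $\cO$ to $w$. Let $w_0$ be its last junction on $A$
  and let $P$ be its part from $w_0$ to $w$. Form $B$ and $C$ as
  follows: run along $A$ up to $w_0$, then along $P$, leave $w$ by one
  of its two exits, continue until $A$ is first met again, and follow
  $A$ to $\cD$. By acyclicity, both routes rejoin $A$ after $w_0$, so
  each differs from $A$ by a single detour. Let $e_1$ be the road of
  $A$ leaving $w_0$, let $e_2$ be the first road of $P$, and let $e$ be
  the exit from $w$ taken by $C$. Claim~1 follows.

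  \step{Claim 2:} Opening $e$ yields strict examples whose two ratios
  tend to $\rho_p$.

  Bar all roads outside $A\cup C$ to the hat population and all roads
  outside $A\cup B$ to the check population. For small $\delta>0$,
  assign the costs
  \[
    \Lambda_{1+\delta,\;1/t-2\delta}+(0,\;t/\rho+\delta)\quad\text{to }e_1,
    \qquad\qquad
    \Lambda^*_{1,t}\quad\text{to }e_2.
  \]
  By~\eqref{eq:identities}, $t^{p+1}/\beta_p=t/\rho$ and
  $1/t+t/\rho=t$.

  While $e$ is closed, put the hat population on $A$, its only unbarred
  route, and the check population on $B$. The latter pays $t/\rho$,
  against $t/\rho+\delta$ on $A$. The former pays
  \[
    \frac{(1+\delta)^{p+1}}{\beta_p\,(1/t-2\delta)^p}
    \;\longrightarrow\;\frac{t^p}{\beta_p}=\frac1\rho
    \qquad\text{as }\delta\to0.
  \]
  Once $e$ is open, put the hat population on $C$ and the check
  population on $A$. The former pays $1$, against $1+\delta$ on $A$.
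  The latter pays $t-\delta$, against $t$ on $B$. This proves Claim~2.

  Since $e$ is barred to the check population, it makes no difference
  whether $e$ is opened to it. Lemma~\ref{lem:strict} completes the
  proof.
\end{proof}

The matching upper bound rests on an inequality for a single road.

\begin{lemma}
  \label{lem:road}
  Let $k=2$ and $\tau\in\mathcal{P}_p$. For all $\eta=(u,v)$ and
  $\xi=(x,y)$ in $\R_+^2$,
  \begin{equation}
    \label{eq:road}
    \hat\tau(\xi)\,(su-x)+\check\tau(\xi)\,(bv-ty)
    \;\leq\;
    t\,b^{p+1}\,\hat\tau(\eta)\,u+\check\tau(\eta)\,(b^{p+1}v-ty).
  \end{equation}
\end{lemma}

\begin{proof}
  By continuity, we may assume $u>0$. Call $E$ the left hand side
  of~\eqref{eq:road}. For $w,z\in\R^2_+$ and $\lambda\geq1$, we have
  \begin{equation}
    \label{eq:tools}
    \tau(w)\cdot(z-w)\leq\tau(z)\cdot(z-w),
    \qquad\qquad
    w\leq\lambda z\implies\tau(w)\leq\lambda^p\,\tau(z).
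  \end{equation}

  \step{Case 1: $y\leq bv$.} Set $z=b\eta$ and $\zeta=(su,bv)$, so that
  $E\leq\tau(\xi)\cdot(\zeta-\xi)$. Since $\tau(z)\leq b^p\tau(\eta)$
  and $t\leq b^p$, it suffices to show that
  \begin{equation}
    \label{eq:goal}
    \tau(\xi)\cdot(\zeta-\xi)\leq t\,b\,u\,\hat\tau(z)+(bv-y)\,\check\tau(z).
  \end{equation}
  If $x\leq bu$, this follows from $\tau(\xi)\leq\tau(z)$. Let then
  $x>bu$. Note that $\zeta-z=((t-1)bu,0)$. Hence, for any point
  $w=(\lambda bu,\check w)$ with $\lambda\geq1$ and
  $0\leq\check w\leq bv$, \eqref{eq:tools} gives
  \begin{equation}
    \label{eq:w}
    \tau(w)\cdot(\zeta-w)\leq
    \bigl[(t-1)\lambda^p-(\lambda-1)\bigr]\,b\,u\,\hat\tau(z)
    +(bv-\check w)\,\check\tau(z).
  \end{equation}
  If $x\leq sbu$, take $w=\xi$. Then $\lambda\leq s$, and
  by~\eqref{eq:bounds} the square bracket is at most $s-1<t$,
  proving~\eqref{eq:goal}.

  If $x>sbu$, take the point $w$ with $\lambda=s$ on the segment from
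  $\xi$ to $\zeta$. It is an inner point, since $su<sbu<x$. Thus
  $\zeta-\xi=\mu(\zeta-w)$ for some $\mu>1$, and $\zeta-\xi$ is a
  positive multiple of $w-\xi$. The square bracket is now non-positive,
  by~\eqref{eq:bounds}. By~\eqref{eq:tools} and~\eqref{eq:w},
  \[
    \tau(\xi)\cdot(\zeta-\xi)\leq\tau(w)\cdot(\zeta-\xi)
    \leq\mu\,(bv-\check w)\,\check\tau(z)=(bv-y)\,\check\tau(z),
  \]
  and~\eqref{eq:goal} holds again.

  \step{Case 2: $y>bv$ and $x\leq su$.} Set $a=x/(su)\in[0,1]$ and
  $\kappa=b\,(1+(t-1)a)\in[b,s]$. Then $t(\kappa u-x)=su-x\geq0$. Since
  $p(t-1)\leq1$,
  \begin{equation}
    \label{eq:kappa}
    \kappa^p\,(su-x)=t\,b^{p+1}u\,\bigl(1+(t-1)a\bigr)^p(1-a)
    \leq t\,b^{p+1}u\,\exp(a)\,(1-a)\leq t\,b^{p+1}u.
  \end{equation}
  Also, $t\kappa\leq b^{p+1}$ by~\eqref{eq:bounds}.

  If $y\leq\kappa v$, then $\xi\leq\kappa\eta$. By~\eqref{eq:tools}
  and~\eqref{eq:kappa}, the first summand on the left
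  of~\eqref{eq:road} is at most the first summand on the right. The
  second summand is non-positive on the left and non-negative on the
  right.

  If $y>\kappa v$, we use $b\leq t\kappa$, then~\eqref{eq:tools} and
  $\check\tau(\kappa\eta)\geq\check\tau(\eta)$, to get
  \[
    E\leq t\,\tau(\xi)\cdot(\kappa\eta-\xi)
    \leq t\,\tau(\kappa\eta)\cdot(\kappa\eta-\xi)
    \leq\kappa^p\,\hat\tau(\eta)\,(su-x)+\check\tau(\eta)\,(t\kappa v-ty).
  \]
  Now~\eqref{eq:road} follows from~\eqref{eq:kappa} and
  $t\kappa\leq b^{p+1}$.

  \step{Case 3: $y>bv$ and $x>su$.} Here $\xi\geq\eta$, while both
  $su-x$ and $bv-ty$ are negative. Hence
  $E\leq\check\tau(\eta)(bv-ty)$, which implies~\eqref{eq:road}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rho}\,\ref{it:b}]
  The old equilibrium is still a state after the extension. The new
  distribution of the check population was already possible before it.
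  Thus, by~\eqref{eq:VI},
  \[
    \sum_h\hat\tau_h(\xi_h)\,\hat\eta_h\geq\hat T_\new,\qquad
    \sum_h\check\tau_h(\xi_h)\,\check\eta_h\geq\check T_\new,\qquad
    \sum_h\check\tau_h(\eta_h)\,\check\xi_h\geq\check T_\old.
  \]
  Sum~\eqref{eq:road} over all roads and use~\eqref{eq:identities}:
  \begin{align*}
    (s-1)\,\hat T_\new+(b-t)\,\check T_\new
    &\leq t\,b^{p+1}\,\hat T_\old+(b^{p+1}-t)\,\check T_\old\\
    &=\rho\,\bigl((s-1)\,\hat T_\old+(b-t)\,\check T_\old\bigr).
  \end{align*}
  Both $s-1$ and $b-t$ are positive, so the two ratios cannot both
  exceed $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
  In a chain, a route is an independent choice of one open lane in each
  bundle. Hence a state is an equilibrium exactly when it is one on
  each bundle, and the times of the bundles add up. All roads of a lane
  have the same load, so a lane can be treated as one road
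  satisfying~\M.

  In Claims~1--3 we consider a single bundle under \M. Set
  $\Delta=T_\new-T_\old\in\R^k$. For each \emph{old} lane $h$, that is,
  each lane open from the start, set $d_h=\xi_h-\eta_h$. The difference
  $\tau^i_h(\xi_h)-T^i_\new$ is non-negative and vanishes if
  $d^i_h>0$. The difference $\tau^i_h(\eta_h)-T^i_\old$ is non-negative
  and vanishes if $d^i_h<0$. Together with~\eqref{eq:mon}, this gives
  \begin{equation}
    \label{eq:lane}
    \Delta\cdot d_h\geq\bigl(\tau_h(\xi_h)-\tau_h(\eta_h)\bigr)\cdot d_h>0
    \qquad\text{whenever }d_h\neq0.
  \end{equation}

  \step{Claim 1:} $\Delta^i\leq0$ for at least one $i$.

  Suppose that all $\Delta^i$ are positive. The old lanes carried all
  the traffic, so $\sum_hd_h\leq0$. By~\eqref{eq:lane}, all $d_h$
  vanish. Then the old lanes keep their costs and $\Delta\leq0$, a
  contradiction.

  \step{Claim 2:} If $k=2$, then $\Delta\leq0$.

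  Suppose, say, that $\hat\Delta>0$. Then $\check\Delta\leq0$ by
  Claim~1. The hat load cannot increase on all the lanes that this
  population used, so there is an old lane $h$ with $\hat\eta_h>0$ and
  $\hat d_h\leq0$. On it,
  \[
    \hat\tau_h(\xi_h)\geq\hat T_\new>\hat T_\old=\hat\tau_h(\eta_h).
  \]
  As $\hat\tau_h$ is non-decreasing in both variables, we must have
  $\check d_h>0$. Then $d_h\neq0$ and $\Delta\cdot d_h\leq0$,
  against~\eqref{eq:lane}.

  \step{Claim 3:} If the bundle is not wide, then $\Delta\leq0$.

  If all lanes are old, then $\Delta=0$. Otherwise there is exactly one
  old lane $h$, and
  $T_\new\leq\tau_h(\xi_h)\leq\tau_h(1,\ldots,1)=T_\old$.

  \medskip

  Summing over the bundles proves~\ref{it:1} and the first assertion
  in~\ref{it:2}.

  \step{Claim 4:} Let $k=3$. On a wide bundle, for small $\delta>0$,
  there is a strict example in which one road is opened and
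  \[
    T_\old=\bigl(X,\;1,\;\tfrac12+\delta\bigr),\qquad
    T_\new=\bigl(p+\tfrac12,\;p+1-\delta,\;0\bigr),\qquad
    0<X<1-\delta.
  \]

  Pick roads $e_1,e_2,e_3$ in three different lanes, and bar all other
  lanes to everybody. Bar $e_3$ to populations $1$ and $2$, and $e_1$
  to population $3$. With $\Lambda$ and $\Lambda^*$ evaluated at
  $(\eta^1,\eta^2)$, assign the costs
  \begin{align*}
    &\bigl(\Lambda_{p+1/2+\delta,\;p-2\delta},\;0\bigr)+(0,\;1+\delta,\;0)
    &&\text{to }e_1,\\
    &\bigl(\Lambda^*_{p,\,p+1},\;0\bigr)
      +\bigl(\tfrac12\eta^1+\eta^3,\;0,\;\tfrac12\eta^3+\delta\bigr)
    &&\text{to }e_2.
  \end{align*}
  They are in $\mathcal{P}_p$, since the Jacobian of the last summand
  has the quadratic form $\frac12(d^1+d^3)^2$. Note that
  $\Lambda^*_{p,p+1}(0,1)=(0,1)$, and that
  \[
    X:=\frac{(p+\frac12+\delta)^{p+1}}{\beta_p\,(p-2\delta)^p}
    \;\longrightarrow\;\Bigl(\frac{p+\frac12}{p+1}\Bigr)^{p+1}<1
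    \qquad\text{as }\delta\to0.
  \]
  While $e_3$ is closed, put the three populations on $e_1,e_2,e_2$.
  They pay the stated $T_\old$. The unbarred alternatives of
  populations $1$ and $2$ cost $1$ and $1+\delta$, and population $3$
  has none. Once $e_3$ is open, put them on $e_2,e_1,e_3$. They pay the
  stated $T_\new$, and their unbarred alternatives cost
  $p+\frac12+\delta$, $p+1$ and $\delta$. Claim~4 is proved.

  \medskip

  To build an example on a chain, use Claim~4 on one or two wide
  bundles, and bar all lanes but one in the remaining bundles. With one
  wide bundle, populations $1$ and $2$ have ratios above $p$. With two,
  interchange populations $1$ and $3$ in the second bundle. Then
  \[
    R^1=R^3=\frac{p+\frac12}{X+\frac12+\delta}>\frac{2p+1}{3},
    \qquad\qquad R^2=p+1-\delta>\frac{2p+1}{3}.
  \]
  Replacing population $2$ by $k-2$ copies and applying
  Lemma~\ref{lem:strict}, we obtain the rest of~\ref{it:2}, as well
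  as~\ref{it:3} for chains. If $G$ is not a chain, apply
  Lemma~\ref{lem:strict} to the strict examples in the proof of
  Theorem~\ref{thm:rho}\,\ref{it:a}, whose ratios tend to
  $\rho_p>p+1$.
\end{proof}

\begin{remark}
  \label{rem:beta}
  Under \Mp{p}, for any $k$, every extension has
  $\min_iR^i\leq\beta_p<3(p+1)$.
\end{remark}

\noindent This is the usual bicriteria argument, see~\cite{CSS,RT}.
Monotonicity gives
$\tau_h(\xi_h)\cdot(s\eta_h-\xi_h)\leq\tau_h(s\eta_h)\cdot s\eta_h\leq
s^{p+1}\tau_h(\eta_h)\cdot\eta_h$. Summing over $h$ and
using~\eqref{eq:VI}, we get
$(s-1)\sum_iT^i_\new\leq s^{p+1}\sum_iT^i_\old$, and
$s^{p+1}/(s-1)=\beta_p$.

\section{Conclusions}
\label{sec:conclusions}

Positive definiteness on each road makes equilibrium times unique, but
it does not preserve the immunity of series-parallel networks. Among
common networks, the immune class shrinks with the second population
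and again with the third. For two populations under \Mp{p}, a road
opened to one of them approaches its worst common effect already on a
network of four roads.

Three questions are left open. Theorem~\ref{thm:networks} concerns a
common origin and destination, and for different ones the answer must
depend on how the populations' networks overlap. We do not know the
analogue of the curve $\psi$ for $p\geq2$. Finally, for non-linear
costs, the averaged condition (H0) of~\cite{CGM} might force ratios
smaller than $\rho_p$.

\appendix

\section{Appendix: The Two Ratios for Affine Costs}
\label{sec:appendix}

Here $k=2$, $p=1$, and $t\geq1$ is a free parameter. Set
$m=4(t-1)/t$ and
\[
  (\alpha,c)=(2,\,4/t)\quad\text{if }t\leq2,\qquad\qquad
  (\alpha,c)=(m,m)\quad\text{if }t\geq2.
\]
In both cases $2\leq\alpha\leq c\leq4$ and $c/(\alpha-1)=\psi(4t)$.

\begin{lemma}
  \label{lem:affine}
  Let $\tau$ satisfy \Mp{1}. For all $\eta=(u,v)$ and $\xi=(x,y)$ in
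  $\R_+^2$,
  \begin{equation}
    \label{eq:affine}
    \hat\tau(\xi)\,(\alpha u-x)+t\,\check\tau(\xi)\,(2v-y)
    \leq c\,\hat\tau(\eta)\,u+4t^2\,\check\tau(\eta)\,v.
  \end{equation}
\end{lemma}

\begin{proof}
  The inequality is additive in $\tau$ and holds for non-negative
  constants. So let $\tau$ be linear, with the matrix in~\eqref{eq:H0}.
  Rescaling $u,x$ by $\hat Q^{1/2}$ and $v,y$ by $\check Q^{1/2}$, we
  may assume $\hat Q=\check Q=1$ and $\hat P+\check P\leq2$. The right
  hand side of~\eqref{eq:affine} minus the left hand side is
  \begin{align*}
    F={}&(x^2-\alpha ux+cu^2)+t\,(y^2-2vy+4tv^2)\\
    &+\hat P\,(xy-\alpha uy+cuv)+t\check P\,(xy-2vx+4tuv).
  \end{align*}
  This is affine in $(\hat P,\check P)$, so it is enough to consider
  the points $(0,0)$, $(0,2)$ and $(2,0)$. At $(0,0)$, both summands in
  the first line are non-negative, since $\alpha^2\leq4c$. At $(0,2)$,
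  \begin{align*}
    F={}&\bigl(x+\tfrac12y-\tfrac\alpha2u-2tv\bigr)^2
      +\bigl(t-\tfrac14\bigr)y^2+\bigl(c-\tfrac{\alpha^2}4\bigr)u^2\\
    &+(2t-1)\,xy+2t(4t-\alpha)\,uv+\tfrac\alpha2\,uy.
  \end{align*}
  At $(2,0)$, we have $F=F_0+2vx+(4t^2-t)v^2$, where
  \[
    F_0=\begin{cases}
      \frac1t\,(2u+tv-x-ty)^2+\bigl(1-\frac1t\bigr)x^2
      +\bigl(\frac4t-2\bigr)u\,(x+2v)&\text{if }t\leq2,\\[4pt]
      m\,\bigl(u+v-\frac12x-y\bigr)^2+\frac1t\bigl(x-(t-2)(y-v)\bigr)^2
      &\text{if }t\geq2.
    \end{cases}
  \]
  All summands are non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
  We prove the bound and then treat the two arcs of the curve.

  \step{Claim 1:} Inequality~\eqref{eq:curve} holds.

  Summing~\eqref{eq:affine} over all roads and using~\eqref{eq:VI}, we
  get, for every $t\geq1$,
  \[
    (\alpha-1)\bigl(\hat T_\new-\psi(4t)\,\hat T_\old\bigr)
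    +t\,\bigl(\check T_\new-4t\,\check T_\old\bigr)\leq0.
  \]
  If~\eqref{eq:curve} fails, we may assume by symmetry that
  $\check R\geq\hat R>\psi(\check R)$. Then $\check R>4$. Choosing $4t$
  slightly below $\check R$ makes both summands positive, a
  contradiction.

  \step{Claim 2:} For $1\leq t\leq2$, the pair $(4/t,4t)$ is a limit of
  Braess ratios.

  For $j=1,2$, join $\cO$ to a junction $w_j$ by an old road and by a
  new road, and join $w_j$ to $\cD$ by a road $e_j$. Bar the old road
  into $w_1$ to the check population, and the old road into $w_2$ to
  the hat population. Assign $\Lambda_{t+\delta,1}$ to $e_1$ and
  $\Lambda^*_{t,1+\delta}$ to $e_2$.

  Before the opening, the hat population uses $e_1$ and pays
  $(t+\delta)^2/4$, while the check population uses $e_2$ and pays
  $(1+\delta)^2/(4t)$. Afterwards, they trade $e_1$ and $e_2$ through
  the new roads. They pay $t$ and $1$, against $t+\delta$ and
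  $1+\delta$ on their other unbarred routes. This is a strict example,
  and Claim~2 follows from Lemma~\ref{lem:strict} as $\delta\to0$.

  \step{Claim 3:} For $t>2$, the pair $(\psi(4t),4t)$ is a limit of
  Braess ratios.

  By continuity, we may take $t$ rational. Choose integers $0<a<n$ with
  $a/n=t/(2t-2)$. The old network is a bundle with lanes
  $j=0,\ldots,n$. Lane $j$ consists of the \emph{main} roads
  $e_{j,1},\ldots,e_{j,n}$, each preceded by a \emph{connector}. Bar
  the first connector of lane $0$ to the hat population, and the first
  connectors of the other lanes to the check population. The new roads
  are further connectors: one from $\cO$ to the start of each
  $e_{j,1}$, and one from the end of $e_{j,\ell}$ to the start of
  $e_{j',\ell+1}$, for all $j,j'$ and all $\ell<n$. Every route has
  exactly $2n$ roads.

  For $j\geq1$, call $e_{j,\ell}$ \emph{variable} if
  $j+\ell\in\{1,\ldots,a\}$ modulo $n$, and \emph{fixed} otherwise.
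  Thus there are $a$ variable roads for each $j\geq1$, and $a$ for each
  $\ell$. We give the main roads the following costs, all in
  $\mathcal{P}_1$.
  \[
    \renewcommand{\arraystretch}{1.5}
    \begin{array}{l|cc|cc}
      &\hat\tau&\check\tau&\text{old load}&\text{new load}\\\hline
      \text{lane }0&t(t-1)^2\hat\eta&(t-1)\hat\eta+\frac1{4t}\check\eta
        &(0,1)&\bigl(\frac1{t-1},0\bigr)\\
      \text{variable}&a(t-1)^2\hat\eta+2a(t-1)\check\eta&a\check\eta
        &\bigl(\frac1n,0\bigr)&\bigl(\frac{t-2}{a(t-1)},\frac1a\bigr)\\
      \text{fixed}&t(t-1)&1&\bigl(\frac1n,0\bigr)&(0,0)
    \end{array}
  \]
  The old loads form an equilibrium, because the lanes $1,\ldots,n$
  have equal costs. Its times are
  \[
    \hat T_\old=\frac{a^2}{n}(t-1)^2+(n-a)\,t(t-1)=\frac{n\,t\,(3t-4)}4,
    \qquad\check T_\old=\frac n{4t}.
  \]
  For each $\ell$, the new loads add up to $(1,1)$. They are therefore
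  induced by a state that uses no old connector. In this state every
  main road costs $(t(t-1),1)$, so it is an equilibrium with times
  $\hat T_\new=n\,t(t-1)$ and $\check T_\new=n$. The two ratios are
  $4(t-1)/(3t-4)=\psi(4t)$ and $4t$.

  It remains to obtain \Mp{1}. Add
  $\varepsilon\,(\eta+(1,1)-\xi_h)$ to the cost $\tau_h(\eta)$ of each
  road, where $\xi_h$ is its new load. In the new state, the cost of
  every route increases by $2n\varepsilon$. In the old state, the lanes
  $1,\ldots,n$ still have equal costs. For small $\varepsilon>0$ both
  states thus remain equilibria, and their times converge as
  $\varepsilon\to0$.
\end{proof}

\end{document}
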